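# When Can Early Stopping Beat Convergence for Every Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

A checkpoint selector is *safe* if its risk never exceeds that of the converged value estimate, whatever the mean rewards. We study when a safe selector can stop early. The model has Gaussian reward noise of known covariance and a known Bellman operator with distinct eigenvalues $e^{-a_1}>\dots>e^{-a_d}$ in $(0,1)$. Selectors may randomize and may use every checkpoint. For a reversible chain evaluated in its stationary norm, the deciding quantity is

$$D=\max_m\Big\{\sum_{j\le m}\Big(\frac{2a_j}{a_m}-1\Big)+\sum_{j>m}\Big(3-\frac{2a_j}{a_m}\Big)_+\Big\}.$$

If $D<2$, then for every nonsingular noise covariance, any selector that stops early with positive probability loses to convergence at some reward. If $D>2$, then for almost every covariance we construct a selector that wins at every reward. For three states with transition eigenvalues $1>\mu_2>\mu_3>0$, the threshold is the discount $\mu_3^2/\mu_2$. Among lazy chains in this class with horizon $H$, the largest with $D<2$ have $\Theta(H^{\chi})$ states, where $\chi=\log(4/3)/\log(3/2)\approx0.7095$. The lower bound extends to estimated transitions in a local asymptotic sense. We do not settle $D=2$, or the exceptional covariances when $D>2$.

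## 1 Introduction

Fitted value iteration on one dataset produces a sequence of estimates, and the limit need not be the best of them. An early checkpoint helps when rewards are weak relative to their noise, and hurts when they are strong. The learner does not know which case applies. *Can the data choose a checkpoint so that the choice never hurts on average, and sometimes helps?*

Anonymous (2026), which we call the source paper, selects checkpoints with a same-data risk score and proves an oracle inequality. Its Proposition 7 shows that the resulting bound is at least eight times the leading risk of convergence. That is a limitation of one bound for one selector. The strongest repair would be a selector that is provably no worse than convergence at every reward. We ask when such a selector exists, using the source paper's known-operator Gaussian model.

For unrestricted estimators the answer is classical: a Gaussian observation can be uniformly improved exactly when its dimension exceeds two (Stein, 1956; James & Stein, 1961; Berger, 1976). A checkpoint selector has far less freedom. It must return a point on one path, along which the modes converge at different exponential rates. Late on that path only the slowest mode appears to remain, which suggests a one-dimensional problem with no uniform improvement.

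Neither dimension count is right. When the noise couples the modes, each mode supplies a fraction of a dimension, and much slower modes supply a negative fraction.

**Contributions.** We first prove a lower bound for all selectors, for operators with distinct eigenvalues in $(0,1)$ and under a nondegeneracy condition that is automatic for reversible chains in their stationary norm. If the fractional dimension is below two, only convergence is safe (Theorem 2(a)). The proof follows one trajectory of a flow defined by the selector's bias.

Second, we give a matching construction. Above two, under a coupling condition, a randomized selector has strictly smaller risk than convergence at every reward (Theorem 2(b)).

Third, we apply the threshold to Markov reward processes. For reversible chains with distinct positive eigenvalues and generic noise, it depends on the spectrum alone. This yields a critical discount and a sharp exponent for the number of states (Corollary 3 and Theorem 4). The lower bound also constrains same-data selection with unknown transitions (Corollary 5).

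## 2 What can a selector change?

### 2.1 Checkpoints and safe rules

We observe $\widehat b\sim N(b,\Omega)$, where $b\in\mathbb R^d$ is unknown and $\Omega\succ0$ is known. Starting from zero, we iterate $\widehat\theta_{K+1}=B\widehat\theta_K+\widehat b$.

**Assumption 1.** The known matrix $B$ has eigenvalues $1>\lambda_1>\dots>\lambda_d>0$. Write $a_j=-\log\lambda_j$.

The target is $v=(I-B)^{-1}b$. The limit of the iteration, called the endpoint, is

$$Y=(I-B)^{-1}\widehat b\sim N(v,\Sigma),\qquad \Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}.$$

With $B^\infty=0$, checkpoint $K\in\{0,1,\dots,\infty\}$ equals $Y-B^KY$. The loss is $\|\widehat\theta-v\|_M^2$ for a fixed $M\succ0$. Put $C=\Sigma M$, so that the endpoint risk is $\operatorname{tr}C$.

A *rule* selects $K$ with measurable probabilities $p_K(Y)$. It may use $B,\Sigma,M$ and the entire path. Its excess risk over the endpoint is

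$$\Delta(v)=\mathbb E_v\big[\|\xi\|_M^2-2\xi^\top M(Y-v)\big],\qquad \xi=B^KY. \tag{1}$$

The rule is *safe* if $\Delta(v)\le0$ for all $v\in\mathbb R^d$, and *strictly safe* if $\Delta(v)<0$ for all $v$. It is *trivial* if $K=\infty$ almost surely. Differentiating the Gaussian density turns (1) into

$$\Delta=\mathcal E-2\operatorname{div}V,\qquad \mathcal E(v)=\mathbb E_v\|\xi\|_M^2,\quad V(v)=C\,\mathbb E_v\xi. \tag{2}$$

Both $\mathcal E$ and $V$ are smooth, even when the rule is discontinuous.

### 2.2 A baseline: finitely many checkpoints

**Proposition 1.** *Under Assumption 1, a safe rule that uses only finitely many indices is trivial.*

*Proof.* For large $R$, average (1) over $v\sim N(0,RI-\Sigma)$. Since $\mathbb E[Y-v\mid Y]=\Sigma Y/R$, the average is $\mathbb E[\|\xi\|_M^2-2\xi^\top M\Sigma Y/R]$. For the finite indices in use, $|\xi|\ge c|Y|$ with $c>0$. For large $R$ the average is therefore positive unless the rule is trivial. □

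This elementary Bayes argument covers any fixed finite bank, as used in the source paper. It fails for the complete path because $B^K\to0$. The rest of the paper concerns that case.

## 3 The spectrum sets a fractional dimension

### 3.1 The threshold

From now on we use coordinates in which $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. A change of coordinates acts on both $B$ and $C$ by similarity.

**Assumption 2.** The leading principal minors of $C$ are nonzero.

Thus $C=LU$, with $L$ unit lower triangular and $U$ upper triangular with nonzero pivots $u_m=U_{mm}$. Call mode $m$ *coupled* if the vectors

$$\ell=Le_m,\qquad \zeta=U^{-1}e_m=C^{-1}\ell \tag{3}$$

satisfy $\ell_j\ne0$ for all $j>m$ and $\zeta_j\neq0$ for all $j<m$. By Cramer's rule these entries are ratios of minors of $C$. Every mode is therefore coupled when no minor vanishes. Pivots and coupling do not depend on how the eigenvectors are scaled.

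Define

$$w(x)=\begin{cases}2x-1,&x\le1,\\(3-2x)_+,&x>1,\end{cases}\qquad D_m=\sum_{j=1}^d w(a_j/a_m),\qquad D=\max_m D_m. \tag{4}$$

**Theorem 2 (Threshold for safe stopping).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $D_m<2$ for every $m$ with $u_m>0$, then every safe rule is trivial.*

*(b) If $D_m>2$ for some coupled $m$ with $u_m>0$, then a strictly safe randomized rule exists. For any $0<\beta<D_m-2$, it can be chosen so that, for some $c>0$ and all large $R$,*

$$\int_{|v|\le R}-\Delta(v)\,dv\ge cR^{\beta}.$$

For comparison, the integrated gain of the James–Stein estimator in dimension $d\ge3$ has order $R^{d-2}$.

### 3.2 Where the formula comes from

This paragraph is informal. Appendices A and B contain the proofs.

By (2), a safe rule makes the flow of $V$ expand volume, so the flow needs room to escape to infinity. An escaping trajectory eventually follows one mode $m$. At distance $s$ it can afford a residual $|\xi|$ of about $1/s$. This corresponds to $\lambda_m^K\approx s^{-2}$ and a travel time of about $s^2$. The other modes limit the width of the route:

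- A slower mode $j<m$ has not yet converged at that index. Keeping its residual below $1/s$ confines $Y_j$ to width $s^{2a_j/a_m-1}$, which may shrink with $s$.
- A faster mode $j>m$ moves the trajectory sideways at speed $\lambda_j^Ks$. It adds width $s^{3-2a_j/a_m}$, or bounded width if this exponent is negative.

The route has volume about $s^{D_m}$ and must hold the output of $s^2$ units of time.

## 4 Consequences for Markov reward processes

### 4.1 Reversible chains have a critical discount

In the *reversible setting*, $B=\gamma P$ with $0<\gamma<1$, and $P$ is irreducible and reversible with distinct positive eigenvalues $1=\mu_1>\dots>\mu_d>0$. The evaluation matrix is $M=\operatorname{diag}(\pi)$, where $\pi$ is stationary.

**Corollary 3.** *In the reversible setting:*

*(a) If $D<2$, every safe rule is trivial, for every $\Omega\succ0$.*

*(b) If $D>2$, a strictly safe rule exists for Lebesgue-almost every $\Omega\succ0$. If the eigenvector matrix of $P$ has no zero minor, one also exists for almost every diagonal $\Omega\succ0$.*

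*(c) For $d\ge3$ there is $\gamma_c\in(0,1]$, determined by the spectrum of $P$, such that $D>2$ for $\gamma<\gamma_c$ and $D<2$ for $\gamma>\gamma_c$. For $d=3$,*

$$\gamma_c=\mu_3^2/\mu_2 .$$

For example, eigenvalues $(1,0.8,0.7)$ give $\gamma_c=0.6125$. Above this discount some estimator still dominates the endpoint, because $d=3$, but no checkpoint selector does.

The source paper's funnel (its Proposition 14) shows that eigenvalues do not determine the size of the risk. In the reversible setting with generic noise, they do determine whether stopping can reduce it uniformly, provided $D\ne2$.

Theorem 2 also applies to gradient descent from zero in a Gaussian linear model with full-rank design $X$ and independent errors of known common variance. Here $B=I-\alpha X^\top X$. Suppose that $X^\top X$ has distinct eigenvalues and $0<\alpha<1/\|X^\top X\|$. In an orthonormal eigenbasis $\Sigma$ is diagonal, so the minors of $C$ are positive multiples of those of the test covariance $M$. The lower bound then holds for every $M\succ0$, and the construction for almost every $M\succ0$.

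### 4.2 How many states force an improvement?

Call $P$ *lazy* if its diagonal entries are at least $1/2$. Let $H=1/(1-\gamma)$ and

$$\chi=\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots$$

**Theorem 4.** *Consider lazy chains in the reversible setting, with $\gamma\ge1/2$.*

*(a) Every such chain with $d\ge70H^\chi$ states has $D>2$.*

*(b) For every $d\le(H/2)^\chi$, some such chain with $d$ states has $D<2$.*

Thus a number of states sublinear in the horizon guarantees a strictly safe rule for almost every noise covariance, and the exponent cannot be lowered.

### 4.3 The lower bound survives estimated transitions

Suppose we observe $n$ iid transitions. The current state has a fixed positive distribution $\rho$, and the next state follows $P$. At state $i$ the reward is $\pm\sigma_i$, with $\sigma_i>0$ and mean $r_i$, independently of the next state. Fit the tabular model $(\widehat P,\widehat r)$, using zeros at unvisited states. Let $\widehat\theta_K$ be its checkpoints and $\widehat v$ its endpoint.

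We consider values on the scale of the noise: $r=(I-\gamma P)h/\sqrt n$, so that $v=h/\sqrt n$.

**Corollary 5.** *Suppose that $B=\gamma P$, $\Omega=\operatorname{diag}(\sigma_i^2/\rho_i)$ and $M$ satisfy the hypotheses of Theorem 2(a). Let $K_n$ be any indices chosen from the data such that*

$$\limsup_{n\to\infty}\ n\,\mathbb E\|\widehat\theta_{K_n}-v\|_M^2\le\operatorname{tr}C\quad\text{for every }h\in\mathbb R^d.$$

*Then, for every $h$, the scaled risk converges to $\operatorname{tr}C$ and $\sqrt n(\widehat\theta_{K_n}-\widehat v)\to0$ in probability.*

This includes the source paper's score, with or without curvature, over a checkpoint bank that may grow with $n$. Below the threshold, a gain of order $1/n$ at one local value forces a loss of that order at another, along a subsequence.

## 5 Relation to prior work and scope

**Uniform improvement of a Gaussian mean.** The closest classical results give eigenvalue conditions for restricted families. Bock (1975) treats spherically symmetric shrinkage, and Strawderman (1978) and Casella (1980) treat adaptive ridge estimators. As a ridge penalty vanishes, the shrinkage factors of different modes keep bounded ratios. Along an iteration path those ratios diverge, which produces the exponents in (4).

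Several tools are borrowed. Identity (2) is a form of Stein's (1981) identity, and differential inequalities for the bias go back to Hodges & Lehmann (1951). Brown (1971) connected admissibility with recurrence. Our construction resembles the flows through wedges that Lyons (1983) used to prove transience. Lemma 7 is in the tradition of Hartman & Wintner (1955), and Lemma 8 uses exponential B-splines (Unser & Blu, 2005). Proposition 1 is similar in spirit to admissibility results for variable selection (Kempthorne, 1984).

**Early stopping and offline selection.** Raskutti et al. (2014) and Blanchard et al. (2018) prove rates and oracle bounds for stopping rules. Ali et al. (2019) and Wu et al. (2026) compare gradient descent with ridge up to constant factors, and Kim et al. (2026) compare spectral filters more broadly. Tournaments select among value estimates with error guarantees (Liu et al., 2025; van der Laan et al., 2026). These results do not decide whether a data-driven index can match the endpoint risk everywhere with constant one and no remainder. The source paper's Proposition 3 bounds regret against an oracle in a scalar model. We know of no earlier threshold of the form (4).

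**Limitations and conclusion.** We do not treat repeated, negative or complex eigenvalues, or the boundary $D=2$. The construction needs coupling, so it makes no claim when $C$ commutes with $B$. That exception includes equal reward variances under stationary sampling in the reversible setting. The constructed rule needs the known operator and covariance, and its gain at a given reward may be extremely small. It shows that the lower bound is sharp and is not a practical recommendation. Within these limits, the possibility of uniform improvement by stopping is decided by whether an explicit spectral sum exceeds two.

## A The lower bound: full proof

Throughout this appendix, suppose that a nontrivial safe rule exists.

We first normalize coordinates. Let $\underline u$ and $\bar u$ be the smallest and largest of the $|u_j|$. Fix $\epsilon>0$ with $\epsilon(\bar u+4)\le\underline u/2$. Multiplying coordinate $j$ by $r^j$ multiplies $L_{ji}$ by $r^{j-i}$ and preserves the pivots. Taking $r$ small, we may assume that

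$$\|L-I\|_{\infty\to\infty}\le\min\{1/4,\ \epsilon/(2\bar u)\}. \tag{5}$$

### A.1 A safe rule has an escaping trajectory

A function of time is called *integrable* if it is integrable on some $[t_0,\infty)$. The symbol $\lesssim$ denotes an inequality valid at all large times, with a constant independent of time.

**Lemma 6.** *Let $g\ge0$ be a Borel function on $\mathbb R^d$ with finite integral. There is a solution of $\dot v=V(v)$ on $[0,\infty)$ such that $s(t)=|v(t)|\to\infty$ and the functions*

$$g(v),\qquad s^{-d-1},\qquad s^{-\eta}\mathcal E(v)\quad(\text{for every }\eta>0) \tag{6}$$

*are integrable in time.*

*Proof.* Put $\delta=\operatorname{div}V=\mathbb E_v[\xi^\top M(Y-v)]$. Safety and Cauchy–Schwarz give $\mathcal E\le2\delta\le2\sqrt{\mathcal E\operatorname{tr}C}$. Hence $\mathcal E$ and $V$ are bounded, and $V$ generates a complete smooth flow $\Phi_t$. Since the rule is nontrivial and $B$ is invertible, $\mathcal E>0$ everywhere. Thus $\delta>0$ everywhere.

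By Liouville's formula, the Jacobian of $\Phi_t$ is $J_t(v)=\exp\int_0^t\delta(\Phi_{t'}v)\,dt'$. Let $\tilde g(v)=g(v)+(1+|v|)^{-d-1}$. Tonelli's theorem and the substitution $y=\Phi_tv$ give

$$\int\delta(v)\int_0^\infty\tilde g(\Phi_tv)J_t(v)^{1/2}dt\,dv
=\int\tilde g(y)\int_0^\infty\delta(\Phi_{-t}y)\,e^{-\frac12\int_0^t\delta(\Phi_{-t'}y)dt'}dt\,dy\le2\int\tilde g .$$

The inner integral on the left is therefore finite for some starting point. Along its trajectory put $\kappa(t)=\int_0^t\mathcal E(v(t'))\,dt'$. Because $J_t\ge e^{\kappa(t)/2}$,

$$\int_0^\infty\tilde g(v(t))\,e^{\kappa(t)/4}\,dt<\infty .$$

The speed is bounded and $\kappa$ is increasing. The integral over $[t,t+1]$ is thus at least a constant times $(1+s(t))^{-d-1}e^{\kappa(t)/4}$, which must tend to zero. It follows that $s\to\infty$ and $s^{-\eta}\lesssim e^{-\eta\kappa/(4d+4)}$. Since $\mathcal E=\dot\kappa$, all three functions in (6) are integrable. □

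### A.2 One mode takes over

Along such a trajectory, expectations refer to $Y\sim N(v(t),\Sigma)$ and the index selected by the rule. Put $c_j(t)=\mathbb E\lambda_j^K$, so that $c_1\ge\dots\ge c_d$.

**Lemma 7.** *For a trajectory from Lemma 6, there is $m$ with $u_m>0$ such that:*

*(i) $s\lesssim|v_m|$, and $s(t')\lesssim s(t)$ for all large $t'\le t$.*

*(ii) $c_m$ is not integrable, but $s^{-\eta}c_m$ is integrable for every $\eta>0$.*

*Proof.* Split expectations according to whether $|Y-v|\le\sqrt s$. Gaussian tails give

$$|\mathbb E\xi_j-c_jv_j|\lesssim c_j\sqrt s+s^{-d-1},\qquad s^2\,\mathbb E\lambda_d^{2K}\lesssim\mathcal E+s^{-d-1}. \tag{7}$$

The second bound uses $|\xi|\ge\lambda_d^K|Y|$. By (6), $\mathbb E\lambda_d^{2K}$ is integrable. For $l>j$ and any $\epsilon'>0$, there is a constant $A$ with $\lambda_l^k\le\epsilon'\lambda_j^k+A\lambda_d^{2k}$ for all $k$. Hence $c_l$ is at most $\epsilon'c_j$ plus an integrable function.

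Let $X=L^{-1}v$. Then $\dot X=U\,\mathbb E\xi$, and (7) gives

$$\dot X_j=u_jc_jX_j+u_jc_j(v_j-X_j)+\sum_{l>j}U_{jl}c_lv_l+O(c_j\sqrt s+s^{-d-1}).$$

By (5), the second term has magnitude at most $\epsilon c_j\|X\|_\infty/2$. Taking $\epsilon'$ small, we obtain an integrable $h\ge0$ such that, at large times,

$$|\dot X_j-u_jc_jX_j|\le(\epsilon c_j+h)\|X\|_\infty,\qquad c_l\le\epsilon c_j+h\quad(l>j). \tag{8}$$

Suppose that $i<j$ and that $|X_i|$ and $|X_j|$ are both at least $\|X\|_\infty/2$. Then

$$\operatorname{sgn}(u_i)\frac{d}{dt}\log\frac{|X_i|}{|X_j|}\ge\underline u\,c_i-(\bar u+4)(\epsilon c_i+h)\ge-(\bar u+4)h. \tag{9}$$

Call an index *persistent* if it attains $\|X\|_\infty$ at arbitrarily late times. Eventually only persistent indices attain it. Let $m$ be the persistent index with the largest value of $\operatorname{sgn}(u_m)\lambda_m$. For any other persistent $j$, either $m<j$ and $u_m>0$, or $j<m$ and $u_j<0$. In both cases (9) bounds the derivative of $\log|X_m/X_j|$ from below.

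At almost every time, the derivative of $\|X\|_\infty$ equals that of $|X_j|$ for a maximizing $j$. Therefore

$$\frac d{dt}\log\frac{|X_m|}{\|X\|_\infty}\ge-(\bar u+4)h$$

at almost every late time at which the ratio is at least $1/2$. Start at a late time when the ratio is one and the remaining integral of $(\bar u+4)h$ is below $\log2$. The ratio then stays above $1/2$ forever. By (5), $|v_m|\ge\|X\|_\infty/4$, so $|v_m|$, $|X_m|$ and $s$ are comparable.

Now (8) gives

$$\Big|\frac d{dt}\log|X_m|-u_mc_m\Big|\le\frac{|u_m|}{2}c_m+2h .$$

Since $|X_m|\to\infty$, we must have $u_m>0$ and $\int^\infty c_m=\infty$. The same inequality gives

$$s(t')\exp\Big(\frac{u_m}2\int_{t'}^tc_m\Big)\lesssim s(t).$$

This completes (i). With $t'$ fixed, it also bounds $s^{-\eta}c_m$ by a multiple of $c_m\exp(-\frac{\eta u_m}{2}\int_{t'}^tc_m)$, which is integrable. □

### A.3 The escape route is too small

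For each $m$, define the mixed coordinates

$$x^{(m)}(y)=\big(y_1,\dots,y_m,\ (C^{-1}y)_{m+1},\dots,(C^{-1}y)_d\big). \tag{10}$$

This linear map is invertible. Indeed, if it vanishes at $y$, then $C^{-1}y$ is supported on the first $m$ coordinates and is annihilated by the leading $m\times m$ block of $C$.

*Proof of Theorem 2(a).* Choose $0<\eta<1/3$ such that $D_m+3d\eta<2$ whenever $u_m>0$. For those $m$ and integers $k\ge0$, define

$$\tau_{m,k}=\lambda_m^{-k/2},\qquad \mathcal B_{m,k}=\Big\{y:\ |x^{(m)}_j(y)|\le\tau_{m,k}^{\,w(a_j/a_m)+3\eta}\ \text{for all }j\Big\}.$$

The volume of $\mathcal B_{m,k}$ is a constant times $\tau_{m,k}^{D_m+3d\eta}$. Hence

$$g(v)=\sum_{m:\,u_m>0}\ \sum_{k\ge0}\tau_{m,k}^{-2}\,\mathbb P_v(Y\in\mathcal B_{m,k})$$

has finite integral over $\mathbb R^d$. Take the trajectory of Lemma 6 for this $g$, and take $m$ from Lemma 7. Write $w_j=w(a_j/a_m)$ and $\tau=\tau_{m,K}$. Since $s\lesssim|v_m|$ and $|\xi|\ge\lambda_m^K|Y_m|$, the argument for (7) gives

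$$s^2\,\mathbb E\lambda_m^{2K}\lesssim\mathcal E+s^{-d-1}. \tag{11}$$

We first bound the faster coordinates. For $j>m$, put $\alpha=\min\{a_j/a_m,3/2\}$, so that $w_j=3-2\alpha\ge0$. Apply $x^\alpha\le x+x^2$ at $x=s^2\lambda_m^K$ and use (11):

$$sc_j\le s^{w_j}\big(c_m+s^2\,\mathbb E\lambda_m^{2K}\big)\lesssim s^{w_j}\big(c_m+\mathcal E+s^{-d-1}\big).$$

The derivative of $(C^{-1}v)_j$ is $\mathbb E\xi_j$. By (6), (7) and Lemma 7(ii), its magnitude is at most $s^{w_j+\eta}$ times an integrable function. Lemma 7(i) then yields

$$|(C^{-1}v)_j|\lesssim s^{w_j+\eta}\qquad(j>m). \tag{12}$$

Now split $c_m=\mathbb E[\tau^{-2};K<\infty]$ over four events.

1. The event $|Y-v|>s^\eta$ contributes $O(s^{-d-1})$.
2. On $\tau<s^{1-\eta}$ we have $\tau^{-2}\le s^{2-2\eta}\lambda_m^{2K}$. By (11), this event contributes $O(s^{-2\eta}\mathcal E+s^{-d-1})$.
3. The event $Y\in\mathcal B_{m,K}$ contributes at most $g(v)$.
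4. Suppose that none of these occurs. Since $(1-\eta)(w_j+3\eta)>w_j+\eta$, equation (12) shows that $Y$ satisfies the box constraints with $j>m$ at large times. Some $j\le m$ therefore has $|Y_j|>\tau^{w_j+3\eta}$. For this $j$ we have $\lambda_j^K=\tau^{-w_j-1}$, so $|\xi|^2\ge\tau^{-2+6\eta}\ge s^\eta\tau^{-2}$. This event contributes $O(s^{-\eta}\mathcal E)$.

Each contribution is integrable by (6). Thus $c_m$ is integrable, contradicting Lemma 7(ii). □

## B A strictly safe rule above the threshold

### B.1 Randomization adjusts each mode separately

**Lemma 8.** *There are a positive vector $q^*$, a neighborhood $\mathcal N$ of it, and $A<\infty$ with the following property. For every real $k\ge0$ and $q\in\mathcal N$, there are weights $\nu_K\ge0$ on the integers $K\ge k$, measurable in $(k,q)$, such that*

$$\sum_K\nu_K\le A,\qquad \sum_K\nu_K\lambda_j^K=q_j\lambda_j^k\quad(1\le j\le d).$$

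*Any positive multiple of $q^*$ can be used in its place, after rescaling $\mathcal N$ and $A$.*

*Proof.* Let $\psi_j(x)=e^{a_jx}\mathbf 1_{[0,1)}(x)$ and $\psi=\psi_1*\dots*\psi_d*\mathbf 1_{[0,2]}$. The function $\psi$ is continuous, supported on $[0,d+2]$, and positive in the interior.

For every real $x$ we have $\sum_{K\in\mathbb Z}\psi_j(K-x)\lambda_j^{K-x}=1$. Write $\psi=\psi_j*\tilde\psi_j$, where $\tilde\psi_j$ is the convolution of the other factors. Then

$$\sum_K\psi(K-k)\lambda_j^{K-k}=\int\tilde\psi_j(x)\lambda_j^x\,dx=:q_j^*>0,$$

independently of $k$. The weights $\psi(K-k)$ therefore work for $q=q^*$.

The $d$ integers with $K-k\in[1,d+1)$ have weights bounded away from zero. On these integers, the matrix $(\lambda_j^{K-k})$ is a diagonal matrix times a fixed Vandermonde matrix, and its inverse is bounded uniformly in $k$. Adjusting these $d$ weights reaches every $q$ near $q^*$ and keeps them nonnegative. Scaling $\psi$ proves the last statement. □

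### B.2 The construction

*Proof of Theorem 2(b).* Fix $m$ and $\beta$ as in the theorem, and take $\ell,\zeta$ from (3). Then $x^{(m)}(\ell)=e_m$ and $\zeta_m=1/u_m>0$. Scale $q^*$ so that $q_m^*=\zeta_m$.

**The stopping region.** For $\eta>0$ put

$$\omega_j=1-(2+\eta)\Big|\frac{a_j}{a_m}-1\Big|,\qquad
\omega_j'=\begin{cases}\omega_j,&j<m,\\(\omega_j)_+,&j>m,\end{cases}\qquad\Gamma=\sum_{j\ne m}\omega_j'.$$

As $\eta\to0$, we have $\Gamma\to D_m-1$. Fix $\eta$ so that $\Gamma>1+\eta+\beta$ and no $\omega_j$ is zero. Set $\bar x_j=\zeta_j/q_j^*$ for $j<m$ and $\bar x_j=q_j^*\ell_j/\omega_j$ for $j>m$.

For $s\ge s_0\ge1$ and $t=(t_j)_{j\ne m}\in[-\epsilon,\epsilon]^{d-1}$, define $y(s,t)$ through its coordinates (10):

$$x_m=s,\qquad x_j=\bar x_js^{\omega_j}+t_js^{\omega_j'}\quad(j\ne m).$$

This map is injective, with volume element $dy=Js^\Gamma ds\,dt$ for a constant $J>0$. The rule will return the endpoint outside its image.

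Let $z=C^{-1}y$, and let a dot denote $\partial_s$. All exponents with $j\ne m$ are below one. Hence $y/s\to\ell$ and $\dot z\to\zeta$ as $s\to\infty$, uniformly in $t$.

**The choice of index.** Put $k=(2+\eta)(\log s)/a_m$. Then $s^{1+\eta}\lambda_j^k$ equals $s^{-\omega_j}$ for $j\le m$ and $s^{\omega_j-2}$ for $j>m$. Consequently, for small $\epsilon$ and uniformly in $t$,

$$q_j:=\frac{\dot z_j}{s^{1+\eta}\lambda_j^k\,y_j}\ \longrightarrow\
\begin{cases}\zeta_j/(\bar x_j+t_j),&j<m,\\ \zeta_m,&j=m,\\(\omega_j\bar x_j+\omega_j't_j)/\ell_j,&j>m.\end{cases}$$

Coupling keeps these denominators away from zero. At $t=0$ the limit is $q^*$. Fix $\epsilon$ small enough that $q\in\mathcal N$ throughout the region once $s_0$ is large.

Lemma 8 now supplies weights $\nu_K$. They satisfy

$$\sum_K\nu_KB^Ky=s^{-1-\eta}\dot z,\qquad |B^Ky|\le As^{-1-\eta}\quad(K\ge k). \tag{13}$$

The second bound follows from $\lambda_j^K\le\lambda_j^k$ and the expressions above for $s^{1+\eta}\lambda_j^k$. Here and below, $A$ denotes constants that do not depend on large $s_0$.

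Let $f(s)=s^\beta-s_0^\beta$. On observing $y(s,t)$, select the finite index $K$ with probability

$$p_K=f(s)\,s^{1+\eta-\Gamma}\,\nu_K,$$

and select the endpoint otherwise. These probabilities sum to at most $As^{\beta+1+\eta-\Gamma}$, which is below one for large $s_0$.

**The risk.** By (13),

$$C\sum_Kp_KB^Ky=f(s)s^{-\Gamma}\dot y,\qquad \sum_Kp_K\|B^Ky\|_M^2\le As^{\beta-1-\eta-\Gamma}.$$

Let $\varphi_v$ be the $N(v,\Sigma)$ density. Since $(y-v)\varphi_v=-\Sigma\nabla\varphi_v$, equation (1) gives

$$\Delta(v)\le J\iint\Big[As^{\beta-1-\eta}\varphi_v(y(s,t))+2f(s)\,\partial_s\varphi_v(y(s,t))\Big]ds\,dt .$$

Integrate the second term by parts in $s$. The boundary terms vanish because $f(s_0)=0$ and $\varphi_v$ has Gaussian decay. Once $As_0^{-\eta}\le\beta$, we obtain

$$\Delta(v)\le-J\beta\iint s^{\beta-1}\varphi_v(y(s,t))\,ds\,dt<0\qquad\text{for every }v.$$

Finally, there is $c'>0$ such that $|y(s,t)|\le R/2$ for $s_0\le s\le c'R$. For such points, $\int_{|v|\le R}\varphi_v(y)\,dv\ge1/2$ when $R$ is large. Integrating the last display over $|v|\le R$ gives the bound $cR^\beta$. □

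## C Proofs for Markov reward processes

### C.1 Generic noise and the critical discount

*Proof of Corollary 3.* Let the columns of $E$ be $M$-orthonormal eigenvectors of $P$. In these coordinates,

$$C=T\Omega T^\top,\qquad T=\operatorname{diag}\big((1-\lambda_j)^{-1}\big)E^\top M.$$

Thus $C$ is positive definite and all pivots are positive. Theorem 2(a) gives (a).

For (b), it suffices to show that each minor of $C$ is a nonzero polynomial in $\Omega$. The map $\Omega\mapsto C$ is a linear bijection of symmetric matrices. The minor with row set $I$ and column set $I'$ is nonzero at a symmetric permutation matrix that exchanges $I\setminus I'$ with $I'\setminus I$ and fixes the other indices. For diagonal $\Omega$, the Cauchy–Binet formula gives

$$\det C_{I,I'}=\sum_{|S|=|I|}\det T_{I,S}\,\det T_{I',S}\prod_{i\in S}\Omega_{ii}.$$

Every coefficient is nonzero when $E$ has no zero minor.

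For (c), write $a_j=\log(1/\gamma)-\log\mu_j$. As $\gamma$ decreases to zero, every ratio $a_j/a_m$ with $j\ne m$ moves strictly monotonically to one. Hence $D$ increases continuously to $d$. The increase is strict wherever $D\ge2$, because a maximizing sum then has a positive term with $j\ne m$. This defines $\gamma_c$.

For $d=3$, we have $D_2=2a_1/a_2+(3-2a_3/a_2)_+$. This exceeds two exactly when

$$2a_3<2a_1+a_2. \tag{14}$$

The inequality $D_3\ge2$ means $3a_3\le2a_1+2a_2$, which implies (14). The inequality $D_1\ge2$ forces $2a_2+2a_3\le5a_1$, which also implies (14). Thus $D>2$ is equivalent to (14), that is, to $\gamma<\mu_3^2/\mu_2$. □

### C.2 The exponent for the number of states

*Proof of Theorem 4.* Put $G(a)=\sum_j(a-a_j)_+$. Since $w(x)=(3-2x)_+-4(1-x)_+$,

$$\sum_jw(a_j/a)=\frac2a\big[G(3a/2)-2G(a)\big]. \tag{15}$$

As a function of $1/a$, the left side is increasing up to $1/a_d$, convex between consecutive points $1/a_j$, and nonincreasing after $1/a_1$. Its supremum over $a>0$ is therefore $D$.

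(a) Suppose that $D\le2$. By (15), the increasing function $W(a)=G(a)+2a$ satisfies $W(3a/2)\le2W(a)$. Since $W(a_1)=2a_1$ and $(3/2)^{1+\chi}=2$, iteration gives

$$W(a)\le4a(a/a_1)^\chi\qquad(a\ge a_1).$$

Laziness gives $\sum_j\mu_j\ge d/2$, so at least $d/3$ eigenvalues are at least $1/4$. These have $a_j\le\log8$. Take $a=2\log8$ and use $a_1\ge1/H$:

$$\tfrac d3\log8\le W(2\log8)\le8\log8\,(2H\log8)^\chi .$$

Hence $d\le24(2\log8)^\chi H^\chi<70H^\chi$.

(b) Take $a_j=a_1j^{1/\chi}$ with $a_1=\log(1/\gamma)$. Extending the sequence to all $j\ge1$ adds only nonnegative terms to each $D_m$ with $m\le d$. For the infinite sequence, rescaled so that its first term is one,

$$G(a)=\int_0^a\lfloor x^\chi\rfloor dx=\frac{a^{1+\chi}}{1+\chi}-F(a),\qquad F(a)=\int_0^a\big(x^\chi-\lfloor x^\chi\rfloor\big)dx<a.$$

The power terms cancel in (15), leaving $G(3a/2)-2G(a)=2F(a)-F(3a/2)\le F(a)<a$. Thus $D<2$ for every finite $d$.

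It remains to realize $\mu_j=e^{a_1-a_j}$ as the spectrum of a lazy chain. For $\gamma\ge1/2$ we have $a_1\le(2\log2)/H$, so $d\le(H/2)^\chi$ gives $\mu_d\ge1/2$. Let $\Pi_j$ fix the first $j-1$ coordinates and replace each remaining coordinate by the average of the remaining ones. These are nested orthogonal projections of rank $j$, and they are stochastic matrices. With $\mu_{d+1}=0$, set

$$P=\sum_{j=1}^d(\mu_j-\mu_{j+1})\Pi_j .$$

This symmetric stochastic matrix has positive entries and eigenvalues $\mu_1,\dots,\mu_d$. It is lazy because $\Pi_d=I$. □

### C.3 Transfer to estimated transitions

*Proof of Corollary 5.* Put $Y_n=\sqrt n\,\widehat v$. Under $h=0$, we have $Y_n=(I-B)^{-1}\sqrt n\,\widehat r+o_P(1)\Rightarrow N(0,\Sigma)$.

An observation with state $i$ and reward $R$ has likelihood ratio $1+Rr_i/\sigma_i^2$ relative to $h=0$. A second-order expansion shows that the total log likelihood ratio is

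$$h^\top\Sigma^{-1}Y_n-\tfrac12h^\top\Sigma^{-1}h+o_P(1).$$

The space $\{0,1,\dots,\infty\}$ is compact. Every subsequence therefore has a further subsequence along which $(Y_n,K_n)\Rightarrow(Y,K)$ under $h=0$. The conditional law of $K$ given $Y$ defines a rule. By Le Cam's third lemma, the limit under any other $h$ is obtained by weighting this law by the limiting likelihood ratio. That ratio depends on $Y$ alone. The limit under $h$ thus has $Y\sim N(h,\Sigma)$ and the same rule.

With $\widehat B=\gamma\widehat P$,

$$\sup_k\|\widehat B^k-B^k\|_{\infty\to\infty}\le\Big(\sup_kk\gamma^{k-1}\Big)\|\widehat B-B\|_{\infty\to\infty}\to0$$

in probability. The map $(y,k)\mapsto B^ky$ is continuous, including at $k=\infty$. Hence $\sqrt n\,\widehat\theta_{K_n}\Rightarrow Y-B^KY$.

By the portmanteau theorem, the risk of the limiting rule at $h$ is at most the lower limit of the scaled risks along the subsequence. The rule is therefore safe, and Theorem 2(a) makes it trivial. So $\sqrt n(\widehat\theta_{K_n}-\widehat v)\Rightarrow0$, and the lower limit of the scaled risks is at least $\operatorname{tr}C$. The original subsequence was arbitrary, which proves both claims. □
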